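# Nondifferentiable convex differential optimization: well-posedness with high probability under small random perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a differential equation with Lipschitz coefficients whose control minimizes, at each time, a jointly convex function of the state and the control over a compact convex set. Neither differentiability nor strict convexity is assumed. The objective is perturbed by a shift of its state argument and by a linear term. We prove that the condition number of the minimizer exceeds $\lambda$ only on a set of perturbations of measure $O(\lambda^{-2}\log\lambda)$, locally and uniformly over objectives with a given Lipschitz constant. The exponent 2 is optimal. It follows that almost every constant perturbation gives a unique solution on some initial time interval. On a prescribed interval, a perturbation of size $\varepsilon$ that is drawn afresh $N$ times gives a unique solution with probability $1-O(\varepsilon^{-2}N^{-1}\log N)$. In both cases the solution is quantitatively stable, and the Euler method has order one for the state and, in $L^p$ with $p<2$, for the control. A three-dimensional example shows that constant perturbations do not suffice on a prescribed interval.

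## 1. Introduction

Let $K\subset\mathbb R^m$ and $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$. The problem of minimizing $g(x,\cdot)$ over $K$ becomes dynamic when its solution drives the parameter $x$, as in optimization-based feedback control and in models of microbial growth. Wang, Tao and Tang [17] formulated this as the differential optimization problem (DOP)

$$\dot x(t)=f(x(t))+B(x(t))w(t),\qquad w(t)\in\operatorname*{argmin}_{w\in K}g(x(t),w),\qquad x(0)=x^0. \tag{1}$$

Their aim was to dispense with differentiability of $g$. We keep the hypotheses of their existence theorem.

**(A)** The maps $f:\mathbb R^n\to\mathbb R^n$ and $B:\mathbb R^n\to\mathbb R^{n\times m}$ are Lipschitz, $K$ is nonempty, compact and convex, and $g$ is convex on $\mathbb R^n\times\mathbb R^m$.

The results of [17] are existence, closedness of the solution map and, under further assumptions, convergence of a subsequence of Euler approximations. They build on the work of Pang and Stewart [14]. Uniqueness and stronger convergence results are known when there is more structure: strong monotonicity with Lipschitz data [14], a linear program [10], smooth data with constraint qualifications [12], or passivity [9]. Under (A) alone, uniqueness fails. Indeed, on a compact convex domain every continuous feedback law is the solution map of a jointly convex program [4].

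It is therefore natural to ask whether ill-posedness survives a small perturbation. We consider the parametric DOP

$$\dot x=f(x)+B(x)w,\qquad w(t)\in\operatorname*{argmin}_{w\in K}\{g(x(t)+u,w)-\langle v,w\rangle\},\qquad x(0)=x^0, \tag{2}$$

where $(u,v)\in\mathbb R^n\times\mathbb R^m$ is constant or piecewise constant in time. These perturbations add neither smoothness nor curvature, so a linear program remains a linear program. Under (A) we prove the following.

1. The condition number $M(x,v)$ of the inner problem has a tail of order $\lambda^{-2}\log\lambda$. For almost every $v$, the minimizer is an $H^1_{\rm loc}$ function of $x$ (Theorem 3.1).
2. For every $x^0$ and almost every constant $(u,v)$, problem (2) has a unique solution on some initial interval. The same holds for $u=0$ and almost every $(x^0,v)$ (Theorem 4.2).
3. For every $x^0$ and $T$, a random perturbation of size $\varepsilon$ with $N$ independent constant pieces gives uniqueness on $[0,T]$ with probability at least $1-C\varepsilon^{-2}N^{-1}\log N$ (Theorem 4.3).
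4. These solutions obey a Lipschitz estimate with respect to the initial state and a square-root estimate with respect to $(g,K)$. The algorithm of [17] converges to them with order one, including the controls in $L^p$ for a given $p<2$ (Theorems 5.1 and 6.1).
5. With constant perturbations, uniqueness on a prescribed interval can fail for an open set of initial states and 99% of all small perturbations (Theorem 7.3).

The probability bounds depend on $g$ only through a Lipschitz constant. In particular, they involve no Hoffman constant when the inner problem is polyhedral.

The closest static results concern monotone maps, which are differentiable almost everywhere [13] and have locally bounded variation [1]. Applied to the primal-dual solution map, these facts lead to a tail of order $\lambda^{-1}$, which is not integrable. Our dynamic results need an exponent larger than one. Generic smoothness of minimizers is known for semialgebraic problems [8]. Qualitative precursors in convex geometry concern the directions of segments on convex surfaces [11, 15]. Averaging over a random linear term is known to smooth the minimizer [5], whereas we study individual realizations.

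On the dynamic side, Sobolev regularity alone does not imply almost everywhere uniqueness of trajectories [6]. We integrate a pointwise Lipschitz constant along a single reference trajectory. That idea is due to Caravenna and Crippa [7], following a suggestion of Jabin. In general our vector fields have unbounded divergence, so we obtain the reference trajectories by a stopping argument.

Section 2 contains preliminaries and Section 3 the static estimate. Uniqueness, stability and the algorithm are treated in Sections 4, 5 and 6. Section 7 gives examples.

## 2. Preliminaries

A *solution* of (2) is a Carathéodory weak solution: $x$ is absolutely continuous, $w$ is measurable, and (2) holds almost everywhere. Controls that agree almost everywhere are identified. Open balls are denoted by $\mathbb B(x,r)$.

Assume (A), and fix $p\in(1,2)$, $T>0$ and a bound $R$ for the initial states and parameters. By linear growth, all trajectories and Euler polygons below stay in a ball determined by $f,B,K,R,T$. Unless stated otherwise, the positive constants $C,c$ depend only on $n,m,p,f,B,K,R,T$ and on a Lipschitz constant of $g$ on a sufficiently large ball, whose radius is determined by the same data. There is such a constant $L_1\ge1$ with

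$$|f(x')+B(x')w'-f(x)-B(x)w|\le L_1(|x'-x|+|w'-w|) \tag{3}$$

for all states that occur and all $w,w'\in K$.

For $\eta\ge0$, let $S_\eta(x,v)$ be the set of $w\in K$ at which $g(x,w)-\langle v,w\rangle$ is within $\eta$ of its minimum over $K$. Put $S=S_0$ and
$$F(x,u,v)=f(x)+B(x)S(x+u,v).$$
The map $F$ is upper semicontinuous, has nonempty compact convex values and grows at most linearly in $x$.

**Lemma 2.1.** *Let $(u,v)$ be constant.*

(i) *Problem (2) has a solution on $[0,T]$.*

(ii) *If $\dot x_k\in\overline{\rm co}\,F(\mathbb B(x_k,\delta_k),u_k,v_k)$, $\delta_k\to0$, $(u_k,v_k)\to(u,v)$ and $x_k\to x$ uniformly, then $x$ is the state of a solution.*

(iii) *A solution state $X(\cdot\,;x^0,u,v)$ can be chosen as a Borel function of $(x^0,u,v)$.*

Part (i) is [17, Theorem 3.1]. Part (ii) is the convergence theorem for differential inclusions [2], combined with Filippov's selection lemma. By (ii) and the Arzelà–Ascoli theorem, the set of solution states is compact and upper semicontinuous in the data. Part (iii) then follows from the measurable selection theorem [3].

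**Definition 2.2.** Put
$$W_r(x,v)=\bigcup_{|y-x|\le r}S_{r^2}(y,v),\qquad M(x,v)=\sup_{r>0}\frac{\operatorname{diam}W_r(x,v)}{r}.$$
We call $M$ the *condition number*. A solution of (2) on an interval is *regular* if the $L^p$ norm
$$\Lambda=\|M(x(\cdot)+u(\cdot),v(\cdot))\|_{L^p}$$
over that interval is finite.

If $M(x,v)<\infty$, then $S(x,v)$ consists of one point, denoted by $w(x,v)$. Clearly

$$W_r(x,v)\subset W_{r+|x-x'|}(x',v). \tag{4}$$

Moreover, if $r'>r$, then $W_r(x,v)\subset W_{r'}(x',v')$ for all $(x',v')$ near $(x,v)$. Hence $M$ is lower semicontinuous.

**Lemma 2.3.** *Let $(x,w)$ be a regular solution of (2) on $[0,\tau]$, where $\tau\le T$, and let $\delta>0$. Suppose that $y$ is absolutely continuous, $\omega$ is measurable, $|y(0)-x^0|\le\delta$, and almost everywhere*
$$|\dot y-f(y)-B(y)\omega|\le\delta,\qquad \omega\in W_\delta(y+u,v).$$
*Then*
$$\|y-x\|_\infty+\|\omega-w\|_{L^p}\le Ce^{C\Lambda}\delta .$$
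*In particular, a regular solution is the only solution on its interval.*

*Proof.* Put $r=|y-x|+\delta$. By (4), both $w$ and $\omega$ lie in $W_r(x+u,v)$, so $|\omega-w|\le M(x+u,v)\,r$. By (3),
$$\dot r\le L_1\big(1+M(x+u,v)\big)r,\qquad r(0)\le2\delta .$$
The inequalities of Gronwall and Hölder give $r\le Ce^{C\Lambda}\delta$. Also $\|\omega-w\|_{L^p}\le\Lambda\|r\|_\infty$. Any other solution satisfies the hypotheses for every $\delta>0$, which gives uniqueness. ∎

**Lemma 2.4.** *Let $\psi$ be convex on $\mathbb R^n$, let $|y-x|\le r$, and put $z=(x+y)/2$. Then*
$$\psi(x)+\psi(y)-2\psi(z)\le c_n r^{2-n}\,\Delta\psi(\mathbb B(x,3r)),$$
*where $\Delta\psi$ is the distributional Laplacian, a nonnegative measure.*

*Proof.* First let $\psi$ be smooth. After subtracting its tangent plane at $z$, we have $\psi\ge0=\psi(z)$. By Jensen's inequality on $\mathbb B(x,r)$ and $\mathbb B(y,r)$, each of $\psi(x)$ and $\psi(y)$ is at most $2^n$ times the mean of $\psi$ over $\mathbb B(z,2r)$. For a unit vector $e$ and $0\le\rho\le2r$,
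$$\psi(z+\rho e)\le\psi(z+2re)\le2r\langle\nabla\psi(z+2re),e\rangle .$$
By the divergence theorem, that mean is therefore at most a dimensional constant times $r^{2-n}\Delta\psi(\mathbb B(z,2r))$. The closure of $\mathbb B(z,2r)$ lies in $\mathbb B(x,3r)$, so the general case follows by mollification. ∎

## 3. Sensitivity of the inner problem

**Theorem 3.1.** *Let $g$ be convex on $\mathbb R^n\times\mathbb R^m$, and let $K$ be nonempty, compact and convex with diameter at most $D$. Suppose that $g(\cdot,w)$ is $L$-Lipschitz on $\mathbb B(\bar x,5)$ for every $w\in K$. Let $0<\varepsilon\le1$, and let $(x,v)$ be uniformly distributed on $\mathbb B(\bar x,\varepsilon)\times\mathbb B(\bar v,\varepsilon)$. Then, with $C=C(n,m,L,D)$,*

$$\mathbb P\{\varepsilon M(x,v)>\lambda\}\le C\,\frac{\log\lambda}{\lambda^2}\qquad(\lambda\ge2). \tag{5}$$

*In particular, $M\in L^q_{\rm loc}$ for every $q<2$. Moreover, $w(\cdot,v)\in H^1_{\rm loc}$ for almost every $v$, and $\mathbb E|D_xw|^2\le C\varepsilon^{-2}$.*

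*Proof.* **Step 1. Reductions.** Replace $g$ by
$$g'(x',w)=\varepsilon^{-1}\big(g(\bar x+\varepsilon x',w)-\langle\bar v,w\rangle\big),$$
and write $x=\bar x+\varepsilon x'$ and $v=\bar v+\varepsilon v'$. The Lipschitz bound is preserved. Since $r^2/\varepsilon\le(r/\varepsilon)^2$, we have $W_r(x,v)\subset W'_{r/\varepsilon}(x',v')$, and so $\varepsilon M\le M'$. We may thus assume $\varepsilon=1$, $\bar x=0$ and $\bar v=0$. After translating $w$, we may also assume $0\in K$.

Fix $\lambda\ge\max\{D,2\}$. Let $E_j$ be the set of $(x,v)\in\mathbb B(0,1)\times\mathbb B(0,1)$ for which there are a rational $r_0>0$ and points
$$w\in S(x,v),\qquad w'\in W_{r_0}(x,v),\qquad |w'_j-w_j|\ge\lambda r_0 .$$
This is an $F_\sigma$ set. The sets $E_1,\dots,E_m$ cover the part of the product of balls where $M>2\sqrt m\,\lambda$. It therefore suffices to bound the measure of each $E_j$ by $C\lambda^{-2}\log\lambda$. By Fubini's theorem we may fix all coordinates of $v$ except $s=v_j$.

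**Step 2. An auxiliary convex function.** Define
$$\phi(x,s)=\max_{w\in K}\{\langle v,w\rangle-g(x,w)\}+\frac{s^2}2,\qquad \gamma(x,a)=\sup_{s\in\mathbb R}\{sa-\phi(x,s)\}.$$
Joint convexity of $g$ makes $\phi$ concave in $x$. Hence $\gamma$ is jointly convex. Since $\phi(x,\cdot)$ is 1-strongly convex, $\gamma$ is finite and $\partial_a\gamma(x,\cdot)$ is nondecreasing and 1-Lipschitz. Let $\nu_x$ be its Stieltjes measure. Then $\nu_x(J)\le|J|$ for every interval $J$.

Put $I=[-D-1,D+1]$, and let $\sigma$ be the restriction to $\mathbb B(0,4)\times I$ of the nonnegative measure $\Delta_x\gamma+dx\,da$. Each $\gamma(\cdot,a)$ is $L$-Lipschitz on $\mathbb B(0,5)$. By the divergence theorem, $\sigma$ has total mass at most $C$.

Let $\sigma^*(x,b)$ be the supremum of $\sigma(Q)/|Q|$ over the cylinders
$$Q=\mathbb B(x,3r)\times(b-\lambda r,b+\lambda r),\qquad r>0.$$
After a linear change of variables, the Hardy–Littlewood maximal inequality [16] gives

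$$|\{\sigma^*>t\}|\le C/t\qquad(t>0), \tag{6}$$

with $C$ independent of $\lambda$.

**Step 3. A large displacement forces small curvature.** Let $(x,v)\in E_j$, with $r_0,w,w'$ as above. Put
$$a=w_j+s,\qquad a'=w_j'+s,\qquad h=|a'-a|,\qquad r=h/\lambda.$$
Then $a,a'\in I$ and $r_0\le r\le1$. Thus $w'\in S_{r^2}(y,v)$ for some $y$ with $|y-x|\le r$. Testing the maximum in $\phi$ with $w'$ gives
$$\phi(y,s')\ge\phi(y,s)+a'(s'-s)-r^2\qquad(s'\in\mathbb R).$$
Set $G(\cdot,b)=\gamma(\cdot,b)-sb$. The last inequality says that $G(y,a')\le-\phi(y,s)+r^2$, while $G(y,b)\ge-\phi(y,s)$ for all $b$. So $a'$ minimizes $G(y,\cdot)$ up to $r^2$. In the same way, $a$ minimizes $G(x,\cdot)$ exactly, and therefore

$$\partial_a\gamma(x,a)=s. \tag{7}$$

Suppose that $a'=a+h$; the other case is symmetric. For $0\le t\le h/2$, the point $a+2t$ lies between $a+t$ and $a'$. Hence $G(y,a+2t)\le G(y,a+t)+r^2$. With $z=(x+y)/2$, joint convexity gives
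$$2G(z,a+t)\le G(x,a)+G(y,a+2t)\le G(x,a)+G(y,a+t)+r^2 .$$
Rearranging, we obtain

$$G(x,a+t)-G(x,a)\le\gamma(x,a+t)+\gamma(y,a+t)-2\gamma(z,a+t)+r^2. \tag{8}$$

Let $J=[a,a+h/8]$. For $t\ge h/4$, equation (7) shows that the left side of (8) is at least $(h/8)\nu_x(J)$. Apply Lemma 2.4 to the right side and integrate over $h/4\le t\le h/2$. For every $b\in J$ this yields
$$\frac{h^2}{32}\nu_x(J)\le Cr^{2-n}\sigma\big(\mathbb B(x,3r)\times[a+\tfrac h4,a+\tfrac h2]\big)\le Cr^2h\,\sigma^*(x,b).$$
Since $r=h/\lambda$ and $\nu_x(J)\le|J|$, we conclude that

$$\nu_x(J)\le\int_J\min\{1,C\lambda^{-2}\sigma^*(x,b)\}\,db. \tag{9}$$

**Step 4. Covering.** Fix $x$. By (7), every $s$ with $(x,v)\in E_j$ belongs to $\partial_a\gamma(x,J)$ for some nondegenerate interval $J\subset I$ satisfying (9). This image has length $\nu_x(J)$.

A union of nondegenerate intervals is the union of countably many of them. Every finite family of intervals has a subfamily with the same union that covers each point at most twice. Hence the set of these $s$ has measure at most twice the integral over $I$ of the integrand in (9). Integrating over $x\in\mathbb B(0,1)$ and using (6), we get the bound
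$$C\int_0^1\min\Big\{1,\frac1{t\lambda^2}\Big\}\,dt\le C\,\frac{\log\lambda}{\lambda^2}.$$
This proves (5).

**Step 5. The Sobolev estimate.** Mollify $\phi$ in $(x,s)$ and define $\gamma$ from the mollified function. At $a=\phi_s(x,s)$, implicit differentiation gives
$$\Delta_x\gamma=-\Delta_x\phi+\frac{|\nabla_x\phi_s|^2}{\phi_{ss}}\ge\frac{|\nabla_x\phi_s|^2}{\phi_{ss}} .$$
Since $da=\phi_{ss}\,ds$,
$$\int_{\mathbb B(0,1)}\int_{-1}^1|\nabla_x\phi_s|^2\,ds\,dx\le\int_{\mathbb B(0,1)}\int_I\Delta_x\gamma\,da\,dx\le C.$$
For the original function, $\phi_s=w_j+s$ almost everywhere. Removing the mollification and using weak lower semicontinuity and Fubini's theorem gives the last assertion. ∎

Jointly convex constraints that depend on the state are also covered on any bounded region where a uniform Slater condition holds. An exact penalty moves them into $g$ without changing the minimizers for bounded $v$.

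## 4. Existence and uniqueness of the solution for DOP

Theorem 3.1 is a statement about Lebesgue measure, and trajectories could concentrate on the small set where $M$ is large. The next lemma rests on the observation that they cannot concentrate until the integral of $M$ along them has reached a fixed size.

**Lemma 4.1.** *Assume (A). Let $|a|,|\bar u|,|\bar v|\le R$ and $0<\varepsilon\le1$. Let $(\xi,v)$ be uniform on $\mathbb B(0,\varepsilon)\times\mathbb B(\bar v,\varepsilon)$. Take either*
$$\text{(I)}\quad x^0=a,\ \ u=\bar u+\xi,\qquad\text{or}\qquad\text{(II)}\quad x^0=a+\xi,\ \ u=\bar u.$$
*Put $x=X(\cdot\,;x^0,u,v)$ and $z=x+u$. There are constants $c_0,c,C$ such that, for $0<\tau\le c\varepsilon$, the event*
$$\mathcal G=\Big\{\int_0^\tau M(z,v)\,dt\le c_0\Big\}$$
*satisfies*

$$\mathbb P(\mathcal G^c)\le C\Big(\frac\tau\varepsilon\Big)^2\log\frac\varepsilon\tau,\qquad \mathbb E\Big[1_{\mathcal G}\int_0^\tau M(z,v)^p\,dt\Big]\le\frac{C\tau}{\varepsilon^p}. \tag{10}$$

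*Proof.* Choose $c_0\le1$ with $e^{2L_1c_0}\le3/2$. Choose $c\le\min\{c_0/8,T\}$ so small that $|x(t)-x^0|\le\varepsilon$ for $t\le c\varepsilon$.

For $0<\delta<\varepsilon$, define $M_\delta$ in the same way as $M$, but with the supremum restricted to $r>\delta$. This function is bounded and lower semicontinuous, and it increases to $M$ as $\delta\downarrow0$. By (4),

$$M_\delta(y,v)\le2M(y',v)\qquad\text{if }|y-y'|\le\delta. \tag{11}$$

Let $\theta$ be the first time at which $\int_0^tM_\delta(z,v)\,dt'=c_0$, or $\theta=\tau$ if there is no such time in $[0,\tau]$.

Fix $v$ and $t$. Take $\xi,\xi'$ with $|\xi-\xi'|>2\delta$ and $t\le\theta(\xi,v)$, and mark the objects belonging to $\xi'$ by a prime. Put
$$d=|(x-x(0))-(x'-x'(0))|,\qquad r=d+|\xi-\xi'|.$$
In both (I) and (II), we have $|x-x'|\le r$, $|z-z'|\le r$ and $z(0)-z'(0)=\xi-\xi'$. Since $r>\delta$, inequality (3) gives
$$\dot r\le L_1(1+M_\delta(z,v))\,r.$$
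Thus $r(t)\le\frac32|\xi-\xi'|$. It follows that $d(t)\le\frac12|\xi-\xi'|$ and
$$|z(t)-z'(t)|\ge\tfrac12|\xi-\xi'|>\delta .$$

Tile $\mathbb R^n$ by cubes $Q$ of diameter $\delta$. We have shown that $\{\xi:t\le\theta,\ z(t)\in Q\}$ has diameter at most $2\delta$, and hence measure at most $C|Q|$. Every cube that is reached lies in $\mathbb B(a+\bar u,3\varepsilon)$.

Let $\Psi\ge0$ be continuous and nondecreasing. Summing over the cubes with the help of (11), and integrating in $v$ and $t$, we obtain

$$\mathbb E\int_0^\theta\Psi(M_\delta(z,v))\,dt\le\frac{C\tau}{\varepsilon^{n+m}}\int_{\mathbb B(\bar v,\varepsilon)}\int_{\mathbb B(a+\bar u,3\varepsilon)}\Psi(2M(y,v))\,dy\,dv. \tag{12}$$

The inner ball is covered by a bounded number of balls of radius $\varepsilon$, so (5) applies to the right side.

Take $\Psi(k)=(k-c_0/(2\tau))_+$. If $\int_0^\tau M_\delta(z,v)\,dt>c_0$, then the time integral on the left of (12) is at least $c_0/2$. The probability of this event is therefore at most
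$$\frac{C\tau}{\varepsilon}\int_{c_0\varepsilon/(4\tau)}^\infty\frac{\log\lambda}{\lambda^2}\,d\lambda\le C\Big(\frac\tau\varepsilon\Big)^2\log\frac\varepsilon\tau .$$
These events increase to $\mathcal G^c$ as $\delta\downarrow0$, which proves the first bound.

On $\mathcal G$, the set $\{t\le\tau:t>\theta\}$ contributes nothing to $\int_0^\tau M_\delta^p\,dt$, because $M_\delta(z,v)=0$ almost everywhere on it. The second bound now follows from (12) with $\Psi(k)=k^p$, estimate (5) and monotone convergence. ∎

**Theorem 4.2.** *Assume (A), and let the parameters be constant.*

(i) *For every $x^0$ and almost every $(u,v)$, problem (2) has a regular, and hence unique, solution on some interval $[0,\tau]$ with $\tau>0$.*

(ii) *The same holds for every $u$, in particular $u=0$, and almost every $(x^0,v)$.*

(iii) *Suppose also that $g(x,w)=g_0(\Pi x,w)$ for a matrix $\Pi$ with $\Pi B(x)\equiv0$. Then, for $u=0$, almost every $v$ and almost every $x^0$, the solution is regular and unique on every bounded time interval.*

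*Proof.* By (10), the selected solution is regular on $[0,\tau]$ outside an event whose probability tends to zero with $\tau$. Countably many balls cover the parameter space, so (i) and (ii) follow from cases (I) and (II).

For (iii), fix $v$ with $M(\cdot,v)\in L^p_{\rm loc}$ and put $b=f+Bw(\cdot,v)$. The function $w(\cdot,v)$ and its mollifications are invariant along $\ker\Pi$, which contains the range of every $B(x)$. Hence, in distributions,
$$\operatorname{div}b=\operatorname{div}f+\sum_{i,j}(\partial_iB_{ij})\,w_j\in L^\infty .$$
Let $Y_k$ be the flow of the mollification of $b$ at scale $1/k$. Its Jacobian is at least $e^{-CT}$ on $[0,T]$. Therefore
$$\sup_k\int_{\mathbb B(0,R)}\int_0^TM(Y_k(t,x^0),v)^p\,dt\,dx^0<\infty .$$
By Fatou's lemma, for almost every $x^0$ the time integral is bounded along a subsequence. A further subsequence converges uniformly to a solution state, by Lemma 2.1(ii). This solution is regular because $M$ is lower semicontinuous. Finally, let $R$ and $T$ run through the integers. ∎

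Part (iii) includes second-order systems $\ddot q=f_0(q,\dot q)+B_0(q,\dot q)w$ whose objective depends only on $(q,w)$. The next theorem needs no such structure.

**Theorem 4.3.** *Assume (A). Let $|x^0|\le R$, $0<\varepsilon\le1$ and $N\ge2$. Divide $[0,T]$ into $N$ equal intervals. On these intervals let $(u,v)$ take independent values, uniform on $\mathbb B(0,\varepsilon)\times\mathbb B(0,\varepsilon)$. Then, with probability at least*
$$1-C\,\frac{\log N}{\varepsilon^2N},$$
*problem (2) has exactly one solution on $[0,T]$, and this solution is regular. More precisely, for every $A>0$ it has a regular solution with $\Lambda\le A/\varepsilon$ with probability at least*

$$1-C\,\frac{\log N}{\varepsilon^2N}-\frac C{A^p}. \tag{13}$$

*Proof.* Put $\tau=T/N$. If $\tau>c\varepsilon$, the bounds are trivial for large $C$, so suppose $\tau\le c\varepsilon$.

Concatenate the Borel selections of Lemma 2.1. The state at the start of the $j$th interval lies in a fixed ball and is independent of the $j$th parameter. Conditionally on the earlier parameters, case (I) of Lemma 4.1 applies, with $R$ enlarged to the radius of that ball. Let $\mathcal G_j$ be the resulting event, and put $\mathcal G=\bigcap_j\mathcal G_j$. Summing (10) over $j$ gives
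$$\mathbb P(\mathcal G^c)\le C\,\frac{\log N}{\varepsilon^2N},\qquad \mathbb E[1_{\mathcal G}\Lambda^p]\le C\varepsilon^{-p}.$$
Markov's inequality gives (13), and Lemma 2.3 gives uniqueness. The first assertion follows by letting $A\to\infty$. ∎

## 5. Stability analysis for DOP

At a regular solution, the closedness proved in [17] improves to a quantitative estimate for both the state and the control. The perturbed data need not be convex.

**Theorem 5.1.** *Assume (A), and let $(x,w)$ be a regular solution of (2) on $[0,\tau]$, where $\tau\le T$. Let $0\le\eta\le1$. Let $\tilde K$ be a compact set within Hausdorff distance $\eta$ of $K$, and let $|\tilde g-g|\le\eta$ on $\mathbb R^n\times\tilde K$. Let $(y,\tilde w)$ be any solution of (2) with data $\tilde g,\tilde K$, the same parameters, and $|y(0)-x^0|\le1$. Then*
$$\|y-x\|_\infty+\|\tilde w-w\|_{L^p}\le Ce^{C\Lambda}\big(|y(0)-x^0|+\sqrt\eta\,\big).$$

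*Proof.* Let $\omega(t)$ be the projection of $\tilde w(t)$ onto $K$. Then $|\omega-\tilde w|\le\eta$ and $|\dot y-f(y)-B(y)\omega|\le C\eta$.

Given $k\in K$, choose $\tilde k\in\tilde K$ with $|k-\tilde k|\le\eta$. With $z=y+u$, the optimality of $\tilde w$ gives
$$g(z,\omega)-\langle v,\omega\rangle\le\tilde g(z,\tilde k)-\langle v,\tilde k\rangle+C\eta\le g(z,k)-\langle v,k\rangle+2C\eta .$$
Thus $\omega\in S_{2C\eta}(y+u,v)$. Apply Lemma 2.3 with any $\delta>|y(0)-x^0|+C'\sqrt\eta$, where $C'$ is large enough. ∎

## 6. An algorithm for DOP

We use the time-stepping scheme of [17] and allow the inner problems to be solved inexactly. Let $t_i=il$ be a uniform grid on $[0,\tau]$ that contains the jump times of $(u,v)$, and let $\eta\ge0$. Starting from $x^{l,0}=x^0$, choose

$$w^{l,i}\in S_\eta\big(x^{l,i}+u(t_i),v(t_i)\big),\qquad x^{l,i+1}=x^{l,i}+l\big(f(x^{l,i})+B(x^{l,i})w^{l,i}\big). \tag{14}$$

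Here $(u,v)$ is taken right-continuous. Let $x^l$ be the piecewise linear interpolant, and put $w^l=w^{l,i}$ on $[t_i,t_{i+1})$.

**Theorem 6.1.** *Assume (A), and let $(x,w)$ be a regular solution of (2) on $[0,\tau]$, where $\tau\le T$. Every output of (14) satisfies*
$$\|x^l-x\|_\infty+\|w^l-w\|_{L^p}\le Ce^{C\Lambda}(l+\sqrt\eta\,).$$
*In the setting of Theorem 4.3, with probability at least (13), the error on $[0,T]$ is at most $Ce^{CA/\varepsilon}(l+\sqrt\eta\,)$. This holds simultaneously for all admissible grids, tolerances and choices in (14).*

*Proof.* The iterates are bounded by the discrete Gronwall inequality. Hence $|x^l(t)-x^{l,i}|\le Cl$ on $[t_i,t_{i+1}]$. It follows that
$$|\dot x^l-f(x^l)-B(x^l)w^l|\le Cl,\qquad w^l\in W_{Cl+\sqrt\eta}(x^l+u,v).$$
Now apply Lemma 2.3, and then Theorem 4.3. ∎

## 7. Examples

**Example 7.1 (the exponent 2 is optimal).** Let $n=m=1$, $K=[-1,1]$, $\lambda\ge2$ and $g(x,w)=|x-w/\lambda|$. Then $L=1$ and $D=2$. For $|x|,|v|<1/\lambda$ the minimizer is $w=\lambda x$, so $M\ge2\lambda$. This set occupies the fraction $\lambda^{-2}$ of $(-1,1)^2$. Thus (5) is optimal up to the logarithm.

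**Example 7.2 (separate convexity is not enough).** Let $K=[-1,1]$, $g(x,w)=xw$ and $\dot x=w$. Since $S(v,v)=K$, we have $M(x,v)\ge2/|x-v|$, which is not locally integrable. The solution from $x^0=0$ reaches $x+u=v$ at time $|u-v|$ and remains there. For $(u,v)$ uniform on $(-\varepsilon,\varepsilon)^2$, it therefore fails to be regular on $[0,\tau]$ with probability of order $\tau/\varepsilon$, in contrast with (10).

Finally, the restriction to an initial interval in Theorem 4.2(i) and (ii) cannot be removed.

**Theorem 7.3.** *There are data satisfying (A) with $n=3$ and $m=1$, a point $\bar x$, a number $\varepsilon_0>0$ and a Borel set $V\subset\mathbb R$ with the following properties. The set $V$ occupies at least 99% of every interval centered at $0$. Whenever $(u,v)$ is constant, $v\in V$ and $|x^0-\bar x|,|u|,|v|<\varepsilon_0$, problem (2) has a continuum of solutions on $[0,1]$.*

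*Proof.* Take $\bar x=(-\frac12,0,0)$, $K=[-2,2]$ and

$$\dot x_1=1,\qquad\dot x_2=w-x_3,\qquad\dot x_3=-x_1(w-x_3). \tag{15}$$

Modify $f$ outside $\mathbb B(0,2)$ so that it is Lipschitz. We construct an objective that makes trajectories merge in finite time and then separate. Below, $k\ge k_0$, the integer $k_0$ is large, and $C$ is independent of $k$ and $k_0$.

**Step 1. A contracting gain.** Fix a smooth function $\pi$ on $[0,1]$, constant near the endpoints, with $\pi(0)=0$ and $\pi(1)=-2$. On the three successive thirds of $[0,1]$, let it take values in $[-3,0]$, $[0,1]$ and $[-2,0]$. Let it equal $-3$ on a subinterval of the first third and $1$ on a subinterval of the second.

Put $\tau=2^{-k}$ and $I_k=[-2\tau,-\tau]$. For $H\ge1$ and $s\in I_k$, let $\mu_0(s)=H^{\pi(2+s/\tau)}$. Let $\alpha$ be the integral of $1/\mu_0$ over the first third of $I_k$, and let $\beta$ be the integral of $\mu_0$ over the second. Then $\alpha\asymp\tau H^3$ and $\beta\asymp\tau H$. By continuity we can choose $H$ with $\alpha\beta=1$, and then
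$$H\asymp\alpha\asymp\tau^{-1/2}.$$
Let $\kappa_k=(\log\mu_0)'$ on $I_k$, extended to an odd function that vanishes outside $I_k\cup(-I_k)$. It is smooth, and $|\kappa_k^{(j)}|\le Ck2^{(j+1)k}$ for $j\le2$. Put $\kappa=\sum_k\kappa_k$.

Consider, for any measurable coefficient with $|e(s)|\le1$, the linear system

$$y'=q+(\kappa(s)+e(s))y,\qquad q'=-y. \tag{16}$$

On $I_k$, put $\mu(s)=\mu_0(s)\exp\int_{-2\tau}^se$ and $Z=y/(\alpha\mu)$. Then
$$Z'=\frac q{\alpha\mu},\qquad q'=-\alpha\mu Z.$$
The integrals of the positive coefficients $(1/(\alpha\mu),\alpha\mu)$ over the three thirds are $(1,0)$, $(0,1)$ and $(0,0)$, each up to $O(\tau^{1/2})$.

Let $\rho_k$ and $q_0$ be the values of $|y|+|q|$ and $q$ at the left endpoint of $I_k$. By Gronwall's inequality, $|Z|+|q|\le C\rho_k$ on $I_k$. Up to errors $O(\tau^{1/2}\rho_k)$, the pair $(Z,q)$ therefore starts at $(0,q_0)$, equals $(q_0,q_0)$ after the first third, and equals $(q_0,0)$ after the second and the third.

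We have $\alpha\mu\le C/\tau$ on $I_k$, and $\alpha\mu\le C\tau^{1/2}$ at its right endpoint. Consequently
$$\rho_{k+1}\le C2^{-k/2}\rho_k,\qquad\sup_{I_k}(|y|+|q|)\le C2^k\rho_k .$$
For large $k_0$, the condition $\rho_{k_0}\le2^{-14k_0}$ gives $\rho_k\le2^{-14k}$ for all $k$, and hence

$$|y|+|q|\le r_k:=2^{-12k}\quad\text{on }I_k. \tag{17}$$

So all sufficiently small solutions of (16) reach $(0,0)$ at $s=0$.

The substitution $(y(s),q(s))\mapsto(-y(-s),q(-s))$ preserves the form of (16), because $\kappa$ is odd. Thus every sufficiently small value at $s=2^{1-k_0}$ is attained by a solution that leaves $(0,0)$ at $s=0$ and satisfies the bound (17) on $-I_k$.

**Step 2. A convex objective with this gain.** Put $\ell_k=2^{-8k}$. Mollifying a sawtooth gives a smooth $\ell_k$-periodic function $\zeta_k$ with
$$|\zeta_k|\le\ell_k,\qquad|\zeta_k'|\le C2^k,\qquad|\zeta_k''|\le C4^k/\ell_k,$$
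such that $\zeta_k'=1$ at distance at least $2^{-k}\ell_k$ from $\ell_k(\mathbb Z+\frac12)$. The excluded set has relative measure at most $C2^{-k}$ in every interval centered at $0$. Hence
$$V=\{v:\zeta_k'(v)=1\text{ for all }k\ge k_0\}$$
has the required size when $k_0$ is large.

Let $\chi$ be smooth and supported in $[-2,2]$, with $\chi(y)=y$ on $[-1,1]$. Define
$$\varphi_k(s,y,v)=\kappa_k(s)\,r_k\chi(y/r_k)\,\zeta_k(v),\qquad \Phi=\frac{v^2}2-s^2-y^2-|y|^{3/2}+\sum_k\varphi_k .$$
The series converges uniformly, and its terms have disjoint supports in $s$. The derivatives $\partial_v\varphi_k$, $\partial_{vv}\varphi_k$, $\partial_{ss}\varphi_k$ and $\partial_{sy}\varphi_k$ are all $O(k2^{-k})$. The derivative $\partial_{yy}\varphi_k$ is $O(k2^{5k})$ and is supported where $r_k\le|y|\le2r_k$. On that set, $(|y|^{3/2})''\ge2^{6k-1}$.

For large $k_0$, every partial sum of $\Phi$ is therefore concave in $(s,y)$ and convex in $v$, and so is $\Phi$. Set
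$$g(x,w)=\sup_{v\in\mathbb R}\{vw-\Phi(x_1,x_2,v)\}.$$
This function is finite and jointly convex. By conjugacy, the only minimizer of $g(x,w)-vw$ over $\mathbb R$ is $\partial_v\Phi(x_1,x_2,v)$, and it lies in $K$ when $|v|\le1$.

**Step 3. The solutions.** Let $v\in V$, and put
$$s=x_1+u_1,\qquad y=x_2+u_2,\qquad q=v-x_3-x_1y .$$
As long as $|y|\le r_k$ whenever $s\in I_k\cup(-I_k)$, the minimizer in (2) is $w=v+\kappa(s)y$. With this control, (15) is exactly (16) with $e=x_1$.

For small $\varepsilon_0$, the initial values of $y$ and $q$ are small enough that $\rho_{k_0}\le2^{-14k_0}$. By Step 1, the solution of (16) reaches $(0,0)$ at $s=0$ and has a continuum of continuations obeying the required bounds. The corresponding states are Lipschitz in time and remain in $\mathbb B(0,2)$. Each of them solves (2) on $[0,1]$. ∎

## 8. Conclusions

Joint convexity does not make an individual differential optimization problem well posed, but it limits the set of perturbations for which the minimizer is badly conditioned. Under the hypotheses of the existence theorem in [17], this gives uniqueness, quantitative stability and first-order convergence. These properties hold on an initial interval for almost every constant perturbation, and on a prescribed interval with high probability when the perturbation is redrawn sufficiently often. We do not know whether the logarithm in (5) can be removed, or whether the phenomenon of Theorem 7.3 occurs for two-dimensional states or for semialgebraic data.
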